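# The Price of Asymmetric Learning: A Zeta-Function Perspective on Why Attention Heads Cannot All Align

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Liang, Shi, Song and Yang trace the weakness of attention in time series forecasting to **Asymmetric Learning**: the query-key weight of each head takes the sign of its value weight. We determine how much of this alignment is compatible with near-optimal risk, whatever the training algorithm. We use their model on Gaussian trend data of any window length, which includes their two-step state space data. The least number of misaligned heads among $m$ is $(M+o(1))\sqrt m$, where $M>0$ is given by a Möbius series. Among these heads, the share with weight below $\tau$ is $\tau^{\beta^*+o(1)}$, where $\beta^*$ is the infimum of the real parts of the nontrivial zeros of the Riemann zeta function. The exponent is thus $1/2$ exactly when the Riemann hypothesis holds. Suppressing these weak heads raises the width needed for excess risk $\epsilon$ from $O(1/\epsilon)$ to $\exp(\Omega(1/\epsilon))$.

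## 1 Introduction

Transformers dominate language and vision, and they are widely used for time series forecasting (TSF). There, however, a single linear layer often does better [ZCZX23]. To explain this, [KLS+24] study the network

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle\mathsf{softmax}(x_d\,w_r\,x),x\big\rangle,\qquad x\in\mathbb R^d,\quad a_r\in\{\pm1\}.\tag{1}$$

They argue that training gives $w_r$ the sign of $a_r$, and that this stops the network from predicting a change of sign.

We ask how far such an alignment theorem can be pushed. Could some initialization, optimizer or regularizer produce a network that is fully aligned and also as good as the architecture allows?

We compute the best predictor in closed form. On a linear trend its profile is a positive mixture of arctangent gates, so full alignment looks possible. But softmax supplies a different gate, whose Mellin transform contains the factor $\zeta(z)$. Each zero of $\zeta$ imposes a linear constraint on aligned networks, and we show that the best predictor violates these constraints.

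We make three contributions.

- We find the exact minimum number of misaligned heads in a near-optimal network, and their distribution over weight scales (Theorem 5.1).
- We prove an exponential width lower bound for networks with too few weak misaligned heads (Theorem 5.2).
- We show that population gradient descent reaches the best predictor with half of its heads misaligned. In natural examples it gets almost every sign change wrong (Theorem 6.1 and Proposition 6.2).

## 2 Related Work

**Time Series Forecasting.** After [ZCZX23] and [KLS+24], [ZWGZ25] proved risk gaps between attention and linear predictors on autoregressive data. Our comparison is between aligned and unrestricted attention.

**Neural Tangent Kernel.** The weights of wide networks move little during training [JGH18, COB19]. Our training analysis adapts the comparator argument of [JT20].

**Sign Patterns in Attention.** In in-context linear regression, [HPCY25] observe the same alignment, which they call sign-matching, with value weights summing to zero. We know of no earlier lower bound on the number of heads that must violate it.

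**Zeta Zeros and Neural Networks.** Salem [Sal53] linked dilations of the logistic function to the zeros of $\zeta$; see [Imp26] for a recent statistical use. Testing an approximation against a zero is the method of Nyman and Beurling [Beu55], which [Hay23] presents in terms of networks with a fractional-part activation. The logarithm in Theorem 5.2 arises as in [BBLS00]. Möbius inversion of thermal kernels goes back at least to [Che90]. The closest computation we know is in [NFT26], where a quantity from neural network field theory is expanded over zeta zeros, with oscillations studied numerically and bounded under the Riemann hypothesis. What is new here is the link to risk minimization for attention, the matching bounds for finite networks, and an unconditional formula for the exponent.

## 3 Background: Alignment Needs a Different Question

Theorem 5.2 of [KLS+24] asserts that $a_rw_r(t)>0$ with probability $1-\delta$ after long training. Their appendix section "Induction for Weights" keeps every $w_r(t)$ very close to $w_r(0)$, which is Gaussian and independent of $a_r$. These two statements conflict, so the alignment claim cannot be taken literally in their regime. We therefore ask what any algorithm could achieve. We use no result from their paper.

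## 4 Preliminary: Problem Definition

Section 4.1 defines the data, and Section 4.2 defines the model.

### 4.1 Task and Data

**Definition 4.1 (Trend data).** Let $d\ge2$. A centered Gaussian pair $(x,y)$ is *trend data* if:

- $x_k=X-2(d-k)V$ for $k\in[d]$, with level $X$ and half-slope $V$.
- $(X,V)$ has density proportional to $\exp(-p^2X^2/2-q^2V^2/2+\lambda XV)$, where $p,q>0$ and $|\lambda|<pq$.
- $\mathbb E[y\mid x]=\alpha X+\alpha'V$ with $\alpha\ne0$.

For $d=2$, every nondegenerate centered Gaussian window satisfies the first two conditions.

**Example 1 (Residual state space model).** Take Claim 4.2 and Definition 4.3 of [KLS+24] with $d=N=2$ and noise variance $\sigma^2$. The features $\mathcal P_1,\mathcal P_2$ are orthonormal, and $\mathcal P_3=\gamma\mathcal P_2+\gamma'\mathcal P_1$ with $\gamma^2+\gamma'^2=1$ and $\gamma<1$. Put $\varsigma=1+\sigma^2$. Then

$$p^2=\lambda=2/\varsigma,\qquad q^2=4/\varsigma,\qquad\alpha=(\gamma+\gamma')/\varsigma,\qquad\alpha'=-2\gamma'/\varsigma.$$

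This is trend data unless $\gamma'=-\gamma$.

**Example 2 (Linear trend).** For any $d$, let $\lambda=0$ and let $y=X+2V$ plus independent Gaussian noise. The residual linear network $2x_d-x_{d-1}$ is Bayes optimal.

### 4.2 Model and Training

**Model.** A *network* is a function (1) with arbitrary real $w_r$ and $\sum_ra_r=0$. This balance holds whenever the output at initialization is identically zero, as setting $x_d=0$ shows. Head $r$ is *misaligned* if $a_rw_r\le0$. For $\tau\in(0,\infty]$, let

$$N_f(\tau):=\#\{r:a_rw_r\le0,\ |w_r|<\tau\}.$$

**Risk.** Let $L(f)=\frac12\mathbb E(f(x)-y)^2$ and $g_w(x)=\langle\mathsf{softmax}(x_dwx),x\rangle$. Every network lies in the closed span $\mathcal H\subset L^2$ of the functions $g_w-g_0$. Let $f^*$ be the projection of $y$ onto $\mathcal H$. The *excess risk* is

$$\mathcal E(f):=L(f)-L(f^*)=\tfrac12\|f-f^*\|^2.$$

**Training (Section 6 only).** We obtain zero initialization by pairing: $a_{2k}=-a_{2k-1}$ and $w_{2k}(0)=w_{2k-1}(0)\sim\mathcal N(0,1)$, independently over $k$. We fix $a$ and run gradient descent on $L$ in $w$ with step size $\eta$. The iterates are $f_t$.

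## 5 The Limit of Asymmetric Learning

Section 5.1 counts the misaligned heads, and Section 5.2 gives the cost of removing them. Define

$$\beta^*:=\inf\{\operatorname{Re}\rho:\zeta(\rho)=0,\ 0<\operatorname{Re}\rho<1\}\in[0,1/2].$$

The Riemann hypothesis is the statement $\beta^*=1/2$. A proof was announced in 2026 (see [Out26] for an account). None of our proofs depends on it.

### 5.1 Counting Misaligned Heads

**Theorem 5.1.** For trend data, let $\nu^*$ be the signed measure of Lemma D.1 and let $M(\tau):=\nu^*_-((0,\tau))$. Then:

- **Part 1 (Lower bound).** Let $f_j$ be networks of widths $m_j$ with $\mathcal E(f_j)\to0$ and $N_{f_j}(\infty)=O(\sqrt{m_j})$. For every $\tau\in(0,\infty]$,
$$\liminf_jN_{f_j}(\tau)/\sqrt{m_j}\ge M(\tau).$$
For $\tau=\infty$, the $O(\sqrt{m_j})$ assumption is unnecessary.
- **Part 2 (Construction).** For every large even $m$, some network has $\mathcal E(f)=O(1/m)$ and $N_f(\tau)\le M(\tau)\sqrt m$ for all $\tau$.
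- **Part 3 (Scale law).** We have $0<M(\infty)<\infty$ and $M(\tau)\ge c\sqrt{\tau/\log(1/\tau)}$ for all small $\tau$. Moreover,
$$\lim_{\tau\to0}\frac{\log M(\tau)}{\log\tau}=\beta^*.$$

*Proof sketch.* The predictor $f^*$ is a signed mixture of heads, with a unique mixing measure $\nu^*$. Compactness gives Part 1, and discretization gives Part 2. Cancellation in the Möbius function bounds $M$ from above. A sum rule at the zeros of $\zeta$ bounds it from below. The full proof is in Appendix G.

In particular, there is $c>0$ such that every network with at most $c\sqrt m$ misaligned heads has excess risk at least $c$, at every width. The exponent in Part 3 depends on neither the window length nor the data.

### 5.2 Removing Weak Heads Costs Exponential Width

A network might try to replace its weak misaligned heads by many strong ones. The next theorem puts no bound on their total number.

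**Theorem 5.2.** For trend data there are $c_1,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ there is $c_\tau>0$ such that every network satisfies

$$\sum_{r:\,a_rw_r\le0}e^{-|w_r|/\tau}\le c_1\sqrt{m\tau}\quad\Longrightarrow\quad\mathcal E(f)\ge\frac{c_\tau}{\log m}.$$

The proof is in Appendix G. Such networks need $m\ge e^{c_\tau/\epsilon}$ to reach excess risk $\epsilon$.

The networks of Theorem 5.1 need only $m=O(1/\epsilon)$. For them the sum above equals $\int_0^\infty N_f(\tau u)e^{-u}\,\mathrm du\le\tau^{\beta^*-o(1)}\sqrt m$. Given the Riemann hypothesis, the exponent $1/2$ therefore separates polynomial from exponential width.

## 6 Sign-Inconsistent Prediction Fails Without Alignment

We first show that $f^*$ is the predictor that training finds.

**Theorem 6.1.** Let $(x,y)$ be any centered Gaussian pair. Let $\eta>0$ be a small enough constant, and let $t_m\to\infty$. As $m\to\infty$, in probability:

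- **Part 1.** $\mathcal E(f_{t_m})\to0$.
- **Part 2.** If $t_m=O(m)$, then $N_{f_{t_m}}(\infty)/m\to1/2$.

Without noise, the sign-inconsistent risk of [KLS+24] is $\mathcal R(f)=\mathbb E[(f(x)-y)^2\mid x_dy<0]$.

**Proposition 6.2.** Take noiseless data from Example 2, or from Example 1 with $|\gamma'|<\gamma$. Then, in probability,

$$\Pr[\,y\,f_{t_m}(x)>0\mid x_dy<0\,]\to0,\qquad\mathcal R(f_{t_m})\to\mathcal R(f^*)>\mathcal R(0).$$

Both proofs are in Appendix H. A linear predictor is exact on these data. So the failure predicted by [KLS+24] does occur, and it occurs without aligned weights.

## 7 Discussion

**Size of the effect.** The constants in our lower bounds are extremely small, since the integral in Lemma E.1 decays exponentially with the height of the zero. The bounds limit what an alignment theorem can assert. We do not expect them to be visible in experiments such as those of [HPCY25]. In Example 2, the density of $\nu^*$ is in fact positive at all large weights.

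**Scope.** Section 5 concerns scalar tokens and balanced output weights, and it allows token noise only when $d=2$. We have not determined $f^*$ for longer windows with independent background tokens. We also do not claim that the rate $1/\log m$ is attained.

## 8 Conclusion

On trend data, Asymmetric Learning can hold in a near-optimal network for all but $(M(\infty)+o(1))\sqrt m$ heads, and for no more. The zeros of the zeta function determine how the exceptions are spread over small weights.

# Appendix

## A Notations

Constants $c,C>0$ may depend on $d$, the data law and a chosen zero of $\zeta$. We write $\|\cdot\|$ for the $L^2$ norm under the data law and $|\cdot|$ for the Euclidean norm. A signed measure has Jordan decomposition $\nu_+-\nu_-$. The Möbius function is $\mu$, and $J_n,Y_n,I_n,K_n$ are Bessel functions. We put

$$B(u):=d\coth(du)-\coth u,\qquad\psi(u):=B(2u)-B(u),\qquad\kappa(s):=K_0(s)/K_1(s).$$

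For $d=2$ we have $B=\tanh$.

## B Tools and Facts

**Fact B.1 ([Tit86]).** Let $S(v)=\sum_{n\le v}\mu(n)/n$. Then $S(v)=O(\log^{-2}v)$, and $S(v)=O(v^{-\theta})$ for every $\theta<\beta^*$. The nontrivial zeros are symmetric about the real axis and the critical line. Infinitely many lie on that line, including all those with $|\operatorname{Im}\rho|<30$.

Call a zero *good* if $0<\operatorname{Re}\rho\le1/2$ and $\operatorname{Im}\rho\ge30$. By Fact B.1, $\beta^*$ is the infimum of the real parts of good zeros.

**Fact B.2 ([Ism77]; [Wat44, §13.74]).** Let $D(t)=2/\big(\pi t(J_1(t)^2+Y_1(t)^2)\big)$. It increases from $0$ to $1$, with $D(t)\sim\pi t/2$ at $0$ and $1-D(t)=O(t^{-2})$ at infinity. For $s>0$,

$$\kappa(s)=\frac2\pi\int_0^\infty\frac{s\,D(t)}{s^2+t^2}\,\mathrm dt=\frac2\pi\int_0^\infty\arctan(s/t)\,\mathrm dD(t).$$

**Fact B.3 ([Wat44]).** We have:

- $K_1$ has no zeros in $|\arg s|<\pi$.
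- Uniformly in $|\arg s|\le5\pi/4$, $\kappa(s)\to0$ as $s\to0$, and $1-\kappa(s)=O(1/|s|)$ as $s\to\infty$.
- $K_n(e^{i\pi}t)=(-1)^nK_n(t)-\pi iI_n(t)$, and $I_0(t)K_1(t)+I_1(t)K_0(t)=1/t$.
- $I_1(t)=\frac t2\prod_{k\ge1}(1+t^2/j_k^2)$, where $k\pi<j_k<(k+1)\pi$, $\sum j_k^{-2}=1/8$ and $\sum j_k^{-4}=1/192$.

## C The Best Predictor

**Lemma C.1.** We have:

- **Part 1.** On trend data, $g_w-g_0=VB(wXV)$. Hence every network has the form $f=V\Phi(XV)$, where $\Phi(s)=m^{-1/2}\sum_rB(b_rs)$ and $b_r:=a_rw_r$.
- **Part 2.** For $u>0$, $B'(u)\asymp e^{-2u}$, $B(u)\asymp\min(u,1)$ and $\psi(u)\asymp\min(u,1)e^{-2u}$.
- **Part 3.** $\int_0^\infty u^\rho B'(u)\,\mathrm du=0$ at every nontrivial zero $\rho$.
- **Part 4.** If a finite signed measure $\nu$ on $(0,\infty)$ has $\int\psi(bs)\,\mathrm d\nu(b)=0$ for all $s>0$, then $\nu=0$.

**Proof of Part 1.** We have $x_k=g_0+(2k-d-1)V$ and $\sum_ke^{(2k-d-1)u}=\sinh(du)/\sinh u$. The logarithmic derivative of this sum is $B(u)$, which is odd.

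**Proof of Part 2.** The derivative $B'(u)=\sinh^{-2}u-d^2\sinh^{-2}(du)$ is a softmax variance, so it is positive and continuous on $[0,\infty)$. It is asymptotic to $4e^{-2u}$. The other two estimates follow by integration.

**Proof of Part 3.** Expand $\sinh^{-2}u=4\sum_nne^{-2nu}$. For $\operatorname{Re}z>1$ this gives

$$\int_0^\infty u^zB'(u)\,\mathrm du=2^{1-z}(1-d^{1-z})\Gamma(z+1)\zeta(z).$$

Both sides are analytic in $\operatorname{Re}z>0$, so they agree there.

**Proof of Part 4.** In logarithmic coordinates, the hypothesis says that a convolution vanishes. The kernel $\psi(e^u)$ is positive and decays exponentially at both ends. Its Fourier transform is therefore analytic near the real axis, with isolated zeros. The Fourier transform of the measure is continuous, so it vanishes everywhere. ∎

**Lemma C.2.** On trend data there is a weight $\omega(s)=C\,sK_1(pqs)\cosh(\lambda s)$ such that $\|V\Phi(XV)\|^2=\int_0^\infty\Phi^2\omega$ for odd $\Phi$. Moreover, $f^*=V\Phi^*(XV)$, where $\Phi^*$ is odd and

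$$\Phi^*(s)=\frac{\alpha q}p\,\kappa(pqs)+\alpha'\tanh(\lambda s),\qquad s>0.$$

**Proof.** In each quadrant put $s=XV$, $|X|=\sqrt{|s|q/p}\,e^{-u/2}$ and $|V|=\sqrt{|s|p/q}\,e^{u/2}$. The Jacobian is constant, and the density becomes proportional to $e^{\lambda s-pq|s|\cosh u}$. Recall that $\int_{\mathbb R}e^{nu-z\cosh u}\,\mathrm du=2K_n(z)$. So for one constant $Z>0$ and any test function $H$,

$$\mathbb E[V^2H(XV)]=\frac{Zp}q\int_{\mathbb R}H(s)\,|s|K_1(pq|s|)e^{\lambda s}\,\mathrm ds,$$

$$\mathbb E[XV\,H(XV)]=Z\int_{\mathbb R}H(s)\,sK_0(pq|s|)e^{\lambda s}\,\mathrm ds.$$

Taking $H=\Phi^2$ gives the norm formula. Taking $H=\Phi$ gives $\mathbb E[yV\Phi(XV)]=\int_0^\infty\Phi\Phi^*\omega$.

It remains to show that the functions $B(b\,\cdot)$ span a dense subspace of $L^2(\omega)$. If $G$ is orthogonal to all of them, apply Part 4 of Lemma C.1 to the finite measure $G\omega\,\mathrm ds$. This gives $G=0$. ∎

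## D Möbius Inversion

**Lemma D.1.** Define

$$h(b):=\frac1b\sum_{j\ge1}\sum_{n\ge1}\frac{\mu(n)}{d^jn}\,D\Big(\frac\pi{d^jnb}\Big),$$

$$\nu^*:=\frac\alpha{p^2}\,h\Big(\frac b{pq}\Big)\mathrm db+\alpha'\operatorname{sign}(\lambda)\sum_{j\ge1}d^{-j}\big(2\delta_{2|\lambda|/d^j}-\delta_{|\lambda|/d^j}\big),$$

with $\operatorname{sign}(0)=0$. Then $\Phi^*(s)=\int B(bs)\,\mathrm d\nu^*(b)$. Moreover, $\int b^{-\theta}\,\mathrm d|\nu^*|<\infty$ for $\theta=0$ and for $0<\theta<\beta^*$.

**Proof.** Let $\Lambda(u)=\coth u-1/u=\sum_{k\ge1}2u/(u^2+\pi^2k^2)$. Since $B(u)=d\Lambda(du)-\Lambda(u)$, telescoping gives

$$\Lambda(u)=\sum_{j\ge1}d^{-j}B(u/d^j).\tag{2}$$

Together with $\tanh u=2\Lambda(2u)-\Lambda(u)$, this accounts for the atoms. Their moments are finite because $\sum_jd^{-j(1-\theta)}<\infty$.

Next, $\frac1n\Lambda(u/n)=\sum_k2u/(u^2+\pi^2k^2n^2)$. Möbius inversion gives

$$\sum_n\frac{\mu(n)}n\Lambda(u/n)=\frac{2u}{u^2+\pi^2}.$$

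Integrating against $\mathrm du/u$ from $0$, we get

$$\frac2\pi\arctan\frac u\pi=\sum_n\frac{\mu(n)}n\int_n^\infty\Lambda(u/v)\frac{\mathrm dv}v=\int_1^\infty S(v)\Lambda(u/v)\frac{\mathrm dv}v.$$

All of this converges absolutely, since $0\le\Lambda(u)\le u/3$. By Fact B.2 and (2),

$$\kappa(s)=\sum_{j\ge1}d^{-j}\int_0^\infty\!\!\int_1^\infty B\Big(\frac{\pi s}{d^jtv}\Big)S(v)\frac{\mathrm dv}v\,\mathrm dD(t)=\int_0^\infty B(bs)h(b)\,\mathrm db,$$

where the last step substitutes $b=\pi/(d^jtv)$ for $v$. The same substitution gives

$$\int b^{-\theta}|h(b)|\,\mathrm db\le\pi^{-\theta}\sum_jd^{-j(1-\theta)}\int t^\theta\,\mathrm dD(t)\int_1^\infty|S(v)|v^{\theta-1}\,\mathrm dv.$$

This is finite by Facts B.1 and B.2. The case $\theta=0$ justifies the interchanges. ∎

Dominated convergence also gives $h(b)\sim3/((d^2-1)b^2)$ as $b\to\infty$. This is the positivity mentioned in Section 7.

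## E A Nonvanishing Mellin Transform

**Lemma E.1.** If $0<\operatorname{Re}z\le1/2$ and $\xi:=\operatorname{Im}z\ge30$, then

$$W(z):=\int_0^\infty(1-\kappa(s))s^{z-1}\,\mathrm ds\ne0.$$

**Proof.** We rotate the contour to $\arg s=5\pi/4$, cross exactly one pole, and show that its residue dominates.

**Step 1: The second sheet.** Write $s=e^{i\pi}t$ with $0\le\arg t\le\pi/4$. Put $v=4/t^2$, which lies in the closed fourth quadrant. By Fact B.3,

$$K_1(s)=-\tfrac12I_1(t)Q(v),\qquad Q(v):=2K_1(t)/I_1(t)+2\pi i,\qquad|I_1(t)|\ge|t|/2.$$

The Wronskian and the product formula give

$$Q'(v)=\frac{t^2}{4I_1(t)^2}=\prod_k\Big(1+\frac4{j_k^2v}\Big)^{-2}=\mathbb E\,e^{-U/v}.$$

Here $U=\sum_k4j_k^{-2}U_k$, with independent $U_k\sim\mathrm{Gamma}(2,1)$. Thus $\mathbb EU=1$ and $\mathbb EU^2=7/6$. Since $\operatorname{Re}(1/v)\ge0$,

$$|Q'|\le1,\qquad|Q'-1|\le|v|^{-1},\qquad|Q'-1+1/v|\le|v|^{-2}.\tag{3}$$

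As $v\to0$, we have $Q\to2\pi i$. As $t\to0$, we have $K_1(t)=\frac1t+\frac t2(\log\frac t2+\gamma_E-\frac12)+o(t)$ and $I_1(t)=\frac t2(1+\frac{t^2}8+O(t^4))$, where $\gamma_E$ is Euler's constant. Integrating (3) along rays, from $0$ and from $\infty$, gives

$$|Q(v)-2\pi i|\le|v|,\qquad|Q(v)-(v-\log v-c_0+2\pi i)|\le|v|^{-1},\tag{4}$$

where $c_0=3/2-2\gamma_E\in(0.34,0.35)$.

**Step 2: Exactly one zero.** By (4), any zero of $Q$ has $|v|\ge2\pi$. The segment between two such points of the quadrant stays in $|v|>1$, where $\operatorname{Re}Q'>0$. So there is at most one zero.

On the rectangle $[1.9,3]+i[-8.1,-6]$ we have $6\le|v|\le9$. By (4), the map $v\mapsto v-Q(v)$ sends it into $[1.96,2.72]+i[-8.03,-6.11]$. By (3), this map is a contraction. Its fixed point is a zero $v_1$ with

$$\arg v_1\ge-\pi/2+\arctan(1.9/8.1)>-\pi/2+0.22.$$

Hence $K_1$ has exactly one zero $s_1$ in $0\le\arg s\le5\pi/4$. It satisfies $|s_1|<1$ and $\arg s_1<5\pi/4-0.11$. Since $K_1'(s_1)=-K_0(s_1)\neq0$, the residue of $1-\kappa$ there is $1$.

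**Step 3: Bounds on the ray.** Let $t=\ell e^{i\pi/4}$, so that $v=-4i/\ell^2$. From (4):

- If $|v|\le\pi$, then $|Q|\ge\pi$.
- If $|v|\ge\pi$, then $\operatorname{Re}Q\le-\log\pi-c_0+1/\pi<-1$.
- If $|v|\ge10$, then $\operatorname{Im}Q\le8-|v|$.

So $|Q|\ge\max(1,|v|/10)$, and $|K_1(s)|\ge1/(10\ell)$. Also $|K_0(s)|\le K_0(\ell/\sqrt2)+\pi I_0(\ell)$. Using $\int_0^\infty K_0=\pi/2$ and $I_0(1)<1.27$, we obtain

$$\int_0^1|\kappa(s)|\frac{\mathrm d\ell}\ell\le10\big(\pi/\sqrt2+1.27\pi\big)<63.\tag{5}$$

For $\ell\ge1$ we use two more consequences of Fact B.3:

$$\kappa(s)=\frac{I_0(t)}{I_1(t)}-\frac2{tI_1(t)^2Q},\qquad\frac{I_0(t)}{I_1(t)}=\frac2t+\sum_k\phi(j_k),\qquad\phi(u):=\frac{2t}{t^2+u^2}.$$

Here $\int_0^\infty\phi=\pi$, $|\phi|\le2/\ell$ and $\int_0^\infty|\phi'|=\pi/\ell$. Comparing $\phi(j_k)$ with the mean of $\phi$ on $[k\pi,(k+1)\pi]$ gives $|I_0/I_1-1|\le(4+\pi)/\ell$. Therefore

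$$|1-\kappa(s)|\le8/\ell+8/\ell^3\le16/\ell.\tag{6}$$

**Step 4: Rotation.** The arcs at $0$ and $\infty$ contribute nothing, by Fact B.3. With $s=\ell e^{5\pi i/4}$,

$$W(z)=2\pi i\,s_1^{z-1}+e^{5\pi iz/4}\Big(\frac1z-\int_0^1\kappa(s)\ell^{z-1}\,\mathrm d\ell+\int_1^\infty(1-\kappa(s))\ell^{z-1}\,\mathrm d\ell\Big).$$

By (5) and (6), the bracket has modulus at most $1+63+32=96$. Thus $|W(z)|\ge e^{-5\pi\xi/4}(2\pi e^{0.11\xi}-96)$, which is positive for $\xi\ge30$. ∎

## F The Sum Rule

**Lemma F.1.** Let $\rho$ be a good zero with real part $\beta$, and let $\mathcal Z_R(\Phi):=\int_0^Rs^\rho\Phi'(s)\,\mathrm ds$. Then:

- **Part 1.** If $\Phi(s)=\int B(bs)\,\mathrm d\nu(b)$ for a finite signed measure $\nu$ on $(0,\infty)$, then for all $R>0$,
$$|\mathcal Z_R(\Phi)|\le CR^\beta\Big(\Phi(2R)-\Phi(R)+2\int\psi(bR)\,\mathrm d\nu_-(b)\Big).$$
- **Part 2.** As $R\to\infty$, $|\mathcal Z_R(\Phi^*)|\to A$ for some $A>0$, and $\Phi^*(2R)-\Phi^*(R)=O(1/R)$.

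**Proof of Part 1.** We claim that $|\int_0^vu^\rho B'(u)\,\mathrm du|\le Cv^\beta\psi(v)$. For $v\le1$, the integral is $O(v^{\beta+1})$. For $v\ge1$, it equals $-\int_v^\infty u^\rho B'(u)\,\mathrm du=O(v^\beta e^{-2v})$ by Part 3 of Lemma C.1. Part 2 of that lemma gives the claim. By Fubini's theorem,

$$|\mathcal Z_R(\Phi)|=\Big|\int b^{-\rho}\int_0^{bR}u^\rho B'(u)\,\mathrm du\,\mathrm d\nu(b)\Big|\le CR^\beta\int\psi(bR)\,\mathrm d|\nu|(b).$$

Now substitute $|\nu|=\nu+2\nu_-$.

**Proof of Part 2.** The $\tanh$ term contributes zero in the limit, by Part 3 of Lemma C.1 with $d=2$. Integration by parts shows that the other term tends to $(\alpha q/p)(pq)^{-\rho}\rho W(\rho)$. This is nonzero by Lemma E.1. The last estimate follows from Fact B.3. ∎

## G Main Results: The Limit of Asymmetric Learning

### G.1 Proof of Theorem 5.1

**Proof of Part 1.** Pass to a subsequence that attains the liminf and along which $\Phi_j\to\Phi^*$ almost everywhere. Lemma C.2 allows this. Put

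$$\pi_j^\pm=m_j^{-1/2}\sum_{r:\,\pm b_r>0}\delta_{|b_r|}.$$

By assumption, the $\pi_j^-$ have bounded mass. At a point $s_0>0$ of convergence, $\int B(bs_0)\,\mathrm d\pi_j^+$ is then bounded. So the measures $\min(b,1)\pi_j^+$ have bounded mass too.

Take weak subsequential limits of both sequences on the compact space $[0,\infty]$. The functions $B(bs)$ and $B(bs)/\min(b,1)$ extend continuously in $b$ to this space. We obtain

$$\Phi^*(s)=e_0s+e_1+\int_{(0,\infty)}B(bs)\,\mathrm d(\pi^+-\pi^-)(b)$$

for almost all $s>0$, and hence for all $s>0$ by continuity. Here $e_0\ge0$, both measures are nonnegative, and $\pi^-$ is finite.

Since $\Phi^*$ is bounded, $e_0=0$ and $\pi^+$ is finite. Apply Part 4 of Lemma C.1 to $\Phi^*(2s)-\Phi^*(s)$. This gives $\pi^+-\pi^-=\nu^*$, so $\pi^-\ge\nu^*_-$. The portmanteau theorem on the open set $(0,\tau)$ proves the bound.

If $\tau=\infty$ and the liminf is finite, the mass assumption holds automatically along the subsequence.

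**Proof of Part 2.** For each sign and each integer $1\le k<\sqrt m\,\nu_\pm^*((0,\infty))$, take a head with

$$b_r=\pm\inf\{b:\nu_\pm^*((0,b])\ge k/\sqrt m\}.$$

This uses $O(\sqrt m)$ heads. Give all other heads $b_r=1/m$. Choose any balanced $a$ and set $w_r=a_rb_r$. Then $N_f(\tau)\le M(\tau)\sqrt m$ for all $\tau$.

The counting functions of the chosen heads, divided by $\sqrt m$, are within $m^{-1/2}$ of the distribution functions of $\nu_\pm^*$. Since $B$ is monotone and bounded, these heads reproduce $\Phi^*$ uniformly to within $C/\sqrt m$. The other heads add at most $Cs/\sqrt m$. Hence $\mathcal E(f)\le\frac Cm\int(1+s)^2\omega=O(1/m)$.

**Proof of Part 3.** Lemma D.1 gives $M(\tau)\le C_\theta\tau^\theta$ for $\theta=0$ and for $0<\theta<\beta^*$. In particular, $M(\infty)<\infty$.

For the reverse bound, take a good zero with real part $\beta$. For large $R$, Lemma F.1 gives

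$$cR^{-\beta}\le\int\psi(bR)\,\mathrm d\nu_-^*\le CM(\tau)+Ce^{-2\tau R}.$$

Taking $R=\tau^{-1}\log(1/\tau)$ yields $M(\tau)\ge c(\tau/\log(1/\tau))^\beta$ for all small $\tau$. A zero with $\beta=1/2$ gives the stated lower bound. Good zeros with $\beta$ arbitrarily close to $\beta^*$ give the limit. ∎

### G.2 Proof of Theorem 5.2

Fix a good zero with $\beta=1/2$, and assume $c_1,\tau_0<1$. Below, $C$ does not depend on $c_1,\tau,m$. Let $E=\Phi-\Phi^*$ and $\epsilon^2=\int_0^{4/\tau}E^2$. The weight $\omega$ is bounded below on $(0,4/\tau]$, so $\epsilon^2\le C_\tau\mathcal E(f)$.

By averaging, some $R\in[1/\tau,2/\tau]$ has $E(R)^2+E(2R)^2\le\tau\epsilon^2$. Also $\psi(|w_r|R)\le Ce^{-|w_r|/\tau}$. Lemma F.1 and the hypothesis now give

$$|\mathcal Z_R(\Phi)|\le C(\sqrt\tau+\epsilon+c_1).$$

Integration by parts gives

$$|\mathcal Z_R(E)|\le\sqrt R\,|E(R)|+|\rho|\int_0^R|E(s)|s^{-1/2}\,\mathrm ds.$$

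Split the integral at $s=c_1^2/m$. On the left use $|E|\le C\sqrt m$, and on the right use Cauchy–Schwarz. For small $\tau_0$, we conclude that

$$\frac A2\le|\mathcal Z_R(\Phi^*)|\le C\Big(\sqrt\tau+c_1+\epsilon\sqrt{\log\frac{2m}{c_1^2\tau}}\Big).$$

Choose $c_1,\tau_0$ with $C(\sqrt{\tau_0}+c_1)\le A/4$. Since $m\ge2$, this gives $\mathcal E(f)\ge c_\tau/\log m$. ∎

## H Training and Generalization

### H.1 Proof of Theorem 6.1

The functions $g_w$, $\partial_wg_w$ and $\partial_w^2g_w$ are bounded by a polynomial in $|x|$, uniformly in $w$. Let $K$ bound their $L^2$ norms and $\|y\|$. Write $f_w$ for the network with weights $w$, and $L_t=L(f_t)$.

Since $\|f_w-y\|\le2K\sqrt m$, the Hessian of the loss has norm at most $3K^2$. For $\eta\le1/(3K^2)$ we therefore have $L_{t+1}\le L_t-\frac\eta2|\nabla L_t|^2$. By Cauchy–Schwarz, for $t'\le t$,

$$|w(t)-w(t')|^2\le2\eta(t-t')(L_{t'}-L_t).\tag{7}$$

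Taylor's theorem also gives

$$\|f_{w'}-f_w-\nabla f_w\cdot(w'-w)\|\le K|w'-w|^2/\sqrt m.\tag{8}$$

**Proof of Part 1.** Fix $\epsilon>0$ and a finite sum $\tilde f=\sum_ie_i(g_{v_i}-g_0)$ with $\mathcal E(\tilde f)\le\epsilon$. Write each difference as an integral of $\partial_wg_w$ and divide by the Gaussian density. This gives $\tilde f=\mathbb E_{w\sim\mathcal N(0,1)}[u(w)\partial_wg_w]$ with $U:=\sup|u|<\infty$.

Set $\bar w_r=w_r(0)+a_ru(w_r(0))/\sqrt m$, so that $|\bar w-w(0)|\le U$. By (8) and the law of large numbers, $\|f_{\bar w}-\tilde f\|\to0$ in probability.

Fix an integer $T>U^2/(2\eta\epsilon)$. For $t\le T$, (7) gives $|w(t)-\bar w|=O(1)$. Convexity of $L$ in $f$ and (8) then give

$$\langle\nabla L_t,w(t)-\bar w\rangle\ge L_t-L(f_{\bar w})-O(m^{-1/2}).$$

Combining this with the descent inequality,

$$|w(t+1)-\bar w|^2\le|w(t)-\bar w|^2-2\eta\big(L_{t+1}-L(f_{\bar w})\big)+O(m^{-1/2}).$$

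Sum over $t<T$ and use that $L_t$ is nonincreasing. With probability tending to one, $\mathcal E(f_t)\le3\epsilon$ for all $t\ge T$.

**Proof of Part 2.** On the same event, (7) gives

$$|w(t_m)-w(0)|\le\sqrt{2\eta TL_0}+\sqrt{6\eta t_m\epsilon}.$$

Since $\epsilon$ is arbitrary, $|w(t_m)-w(0)|^2/m\to0$ in probability. For any $\delta>0$, a head that changes sign either has $|w_r(0)|\le\delta$ or moves by at least $\delta$. Such heads form a fraction $O(\delta)+o(1)$. Initially, exactly half of the heads are misaligned. ∎

### H.2 Proof of Proposition 6.2

We first show that $\Phi^*>0$ on $(0,\infty)$. In Example 2 this is immediate from Lemma C.2.

For Example 1, Fact B.2 shows that $\kappa$ is increasing. The Bessel recurrences give $\kappa'=\kappa^2+\kappa/s-1$, so $\kappa(s)\ge2s/(1+\sqrt{1+4s^2})$. Hence $\sqrt2\,\kappa(\sqrt2u)\ge\min(u,1)\ge\tanh u$. With $u=2s$,

$$\Phi^*(s)=(\gamma+\gamma')\sqrt2\,\kappa(\sqrt2u)-2\gamma'\tanh u\ge(\gamma-\gamma')\tanh u>0.$$

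Thus $x_df^*=XV\,\Phi^*(XV)>0$ almost surely. On the event $\{x_dy<0\}$ we get $yf^*<0$ and $(f^*-y)^2>y^2$. This event has positive probability, so the $L^2$ convergence in Theorem 6.1 also holds conditionally on it. Both limits follow. ∎
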